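# Extreme statistics of zero modes in networks of chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact law of the zero mode is derived for any finite connected network of cavities with independent Haar orthogonal scattering matrices (class D), in the parity sector that supports such a mode. The cavities emit independent random states, and the intensities form the stationary flow of a random walk in a Dirichlet environment. This is applied to growing periodic cubic lattices in dimension $d\ge3$, with $m$ complex channels per link and $N$ components in all. The maximum intensity obeys the Gumbel law of complex random states, with the same centering, if and only if $m\gg\ln^2N$. At the threshold the law is shifted by an explicit amount. For fixed $m$ the mode is still extended, but its maximum has order $N^{-1+1/\kappa}$, with $\kappa=(4d-2)m$, and a Fréchet limit. The minimum remains exponential on the scale $N^{-2}$, both for fixed $m\ge2$ and for $m\to\infty$.

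---

The largest of many independent, identically distributed variables has one of three possible limit laws, named after Gumbel, Fréchet and Weibull [1]. Lakshminarayan, Tomsovic, Bohigas and Majumdar [2] asked which of these govern a chaotic wave function. For a uniformly random unit vector $z\in\mathbb C^N$ they found the exact distributions of $t=\max|z_i|^2$ and $s=\min|z_i|^2$, with the limits

$$P(Nt-\ln N\le a)\to e^{-e^{-a}},\qquad P(N^2s>a)\to e^{-a}.\tag{1}$$

Their formulae matched numerical data for the kicked rotor, and they suggested using deviations to probe localization.

This letter determines when (1) survives in a system with spatial structure. The system is a network of fully chaotic superconducting cavities, and the state is its zero mode, the eigenvector of quasienergy zero. Other eigenvectors are not treated. The law of the zero mode can be written down on every network. In three or more dimensions it shows that the Gumbel law can fail by a power of $N$ while the state remains extended.

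For Wigner matrices the Gumbel law was proved recently [3–5], and extremes in the Rosenzweig–Porter model were studied in [6]. These are mean-field models. Delocalization is known for wide band matrices [7], and sigma-model calculations predict corrections to the intensity tails in diffusive samples [8]. I know of no earlier proof of an extreme value law for an extended eigenstate of a three-dimensional model with fixed range.

Class D networks were investigated in [9]. In class C, certain disorder averages are known to reduce to classical walks [10]. The correspondence below concerns a full eigenvector distribution and appears to be new. Its classical side, the Dirichlet environment, has a substantial theory. The moment method used here is Sabot's [11,12], and the trapping exponent $\kappa$ appears in [12,13].

Consider a finite, strongly connected directed graph, with loops and multiple edges allowed. Its vertices are cavities and its $n$ edges are channels, each carrying one real (Majorana) amplitude. Cavity $x$ has $n_x$ incoming and $n_x$ outgoing channels, related by an independent Haar matrix $O_x\in O(n_x)$. The evolution is the orthogonal matrix $U$ defined by

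$$(U\psi)_{{\rm out}(x)}=O_x\psi_{{\rm in}(x)}.$$

The eigenvalue $1$ has odd multiplicity precisely when $\det U=(-1)^{n-1}$, an event of probability $1/2$.

**Theorem 1.** *Conditionally on $\det U=(-1)^{n-1}$, the eigenvalue $1$ is almost surely simple. Its unit eigenvector, taken with a uniformly random sign, has the form*

$$\psi_{{\rm out}(x)}=\sqrt{\pi_x}\,u_x .\tag{2}$$

*The vectors $u_x$ are independent and uniform on the spheres $S^{n_x-1}$. The weights $\pi$ are the stationary distribution of the Markov chain that leaves $x$ through channel $i$ with probability $u_{x,i}^2$.*

*Proof.* The argument is a Kac–Rice count under the unconditioned measure. Let $\Omega$ be the set of $u=(u_x)$ with no zero coordinate, and let $du$ be the uniform probability on it. Equation (2) defines a smooth injective map $u\mapsto\psi(u)$. By stationarity, $v_x(u)=\psi_{{\rm in}(x)}/\sqrt{\pi_x}$ is a unit vector. Thus $U\psi(u)=\psi(u)$ means

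$$O_xv_x(u)=u_x\quad\text{for all }x.\tag{3}$$

Conversely, every unit fixed vector with no zero coordinate equals some $\psi(u)$, because each $O_x$ preserves length.

Locally in $u$, choose smooth orthogonal matrices $\mathsf A_x,\mathsf B_x$ with first columns $u_x,v_x$. The solutions of (3) are then parametrized by

$$O_x=\mathsf A_x\widetilde W_x\mathsf B_x^{-1},\qquad \widetilde W_x=1\oplus W_x,\quad W_x\in O(n_x-1).$$

Suppressing $x$, differentiation gives

$$\mathsf A^{-1}(dO\,O^{-1})\mathsf A=\mathsf A^{-1}d\mathsf A+d\widetilde W\,\widetilde W^{-1}-\widetilde W(\mathsf B^{-1}d\mathsf B)\widetilde W^{-1}.$$

The first column of this antisymmetric matrix is $\mathsf A^{-1}du-\widetilde W\mathsf B^{-1}dv$. The remaining block is $dW\,W^{-1}$ plus terms linear in $du$. The Jacobian of $(u,W)\mapsto(O_x)$ is therefore $|\det(1-WK(u))|$, where $W=\bigoplus W_x$ and $K(u)$ is the derivative of $v$ in the chosen frames. Normalizing constants cancel, since ${\rm vol}\,O(k)={\rm vol}\,S^{k-1}\,{\rm vol}\,O(k-1)$.

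Let $\nu(B)$ count the solutions of (3) in a Borel set $B\subset\Omega$. The area formula gives

$$E\nu(B)=\int_BE_W|\det(1-WK(u))|\,du\ \ge\int_B du.\tag{4}$$

The inequality holds because $E_W\det(1-WK)=1$ for every $K$. Indeed, multiplying the rows of $W$ by independent random signs preserves its law, and makes every nonempty principal minor of $WK$ average to zero.

By (4), $\nu$ is almost surely finite on compact sets. If $\ker(1-U)$ had dimension at least two, one solution would produce a continuum of nearby ones. Hence almost surely $\nu(\Omega)$ is $0$ or $2$, and the value $2$ requires a simple eigenvalue. That forces $\det U=(-1)^{n-1}$, so $E\nu(\Omega)\le1$. Equality must therefore hold in (4) for every $B$, and $\nu(\Omega)=2$ almost surely on the conditioning event. ∎

From now on the cavities are the $V$ vertices of a connected $D$-regular graph. Each bond consists of two opposite links. Each link carries $2m$ real channels, paired into $m$ complex amplitudes $z_i$, so $N=mDV$. The conditioning is $\det U=-1$. A single cavity connected only to itself would give exactly the random states of [2].

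Let $\omega_e$ be the squared length of the part of $u_x$ on the link $e=(x,y)$. The vectors $(\omega_e)_{e\in{\rm out}(x)}$ are independent and Dirichlet$(m,\dots,m)$. The link has total intensity $J_e=\pi_x\omega_e$. This is divided uniformly on the simplex among its $m$ components, independently for each link and independently of $\omega$. For $m\ge2$, the formulae of [2] therefore give, at every finite size,

$$P(t\le a)=E\prod_eF(a/J_e,m),\qquad P(s>a)=E\prod_e(1-ma/J_e)_+^{m-1},\tag{5}$$

where $F(a,m)=\sum_k(-1)^k\binom mk(1-ka)_+^{m-1}$.

To use (5) one must control $\pi$. Let $g_x$ be $\pi_x$ divided by the geometric mean of $\pi$, and put

$$\bar g=V^{-1}\sum_xg_x,\qquad X_e=Dg_x\omega_e=e^{h_e},\qquad\text{so that}\quad J_e=\frac{X_e}{DV\bar g}.$$

Write $(\Delta f)_x=\sum_{y\sim x}(f_x-f_y)$. Let $G$ be the pseudoinverse of $\Delta$, and $R=\max_xG_{xx}$. Below, $C$ and $c$ are positive constants independent of the size of the system.

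The transpose of $U$ describes the reversed network and has the same zero mode. By Theorem 1, the incoming fractions $\check\omega_e=J_e/\pi_y$ also form independent Dirichlet vectors, one at each $y$. This is a case of the time reversal lemma of [11].

For a function $\theta$ on links, let ${\rm div}\,\theta$ be outflow minus inflow. Set $A(\theta)=\sum_e\theta_e(\ln\omega_e-E\ln\omega_e)$, and define $\check A$ likewise from $\check\omega$. As in [12], the relation $\check\omega_e/\omega_e=g_x/g_y$ gives

$$\langle{\rm div}\,\theta,\ln g\rangle=\check A(\theta)-A(\theta).\tag{6}$$

Let $\Psi=\Gamma'/\Gamma$, so that $1/u\le\Psi'(u)\le1/u+1/u^2$. Put $k_u(\theta)=\ln\Gamma(u+\theta)-\ln\Gamma(u)-\theta\Psi(u)\ge0$. If all $\theta_e\ge-(1-\delta)m$, the Dirichlet integral yields

$$\ln Ee^{A(\theta)}=\sum_ek_m(\theta_e)-\sum_xk_{Dm}\Big(\sum_{e\in{\rm out}(x)}\theta_e\Big)\le\frac{C_\delta\|\theta\|_2^2}{m}.\tag{7}$$

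The same identity gives ${\rm Var}\,A(\theta)\le2\|\theta\|_2^2/m$. Both bounds also hold for $\check A$.

If $\rho$ has sum zero, the electrical flow $\theta^\rho_{xy}=((G\rho)_x-(G\rho)_y)_+$ has divergence $\rho$ and squared norm $\langle\rho,G\rho\rangle$. Hence

$$E\langle\rho,\ln g\rangle^2\le\frac8m\langle\rho,G\rho\rangle.\tag{8}$$

This will play the role of the infrared bound for spin systems [14].

For $\rho=\delta_x-1/V$ the current is an average of unit currents, so $\theta^\rho\le1$. Equations (6), (7) and Cauchy–Schwarz then give, for $|\lambda|\le m/8$,

$$Eg_x^\lambda\le e^{CR\lambda^2/m},\qquad Ee^{\lambda h_e}\le e^{C(1+R)(1+\lambda^2)/m},\tag{9}$$

with an absolute constant $C$. Since $\bar g\ge1$, it follows that $\bar g=1+O_P(R/m)$ when $(1+R)/m\to0$.

These estimates lead to the law of the maximum. Put $\ell=\ln N$. "The torus" will mean $(\mathbb Z/L\mathbb Z)^d$ with $d\ge3$ fixed and $L\to\infty$. There $R$ is bounded, and $G$ converges pointwise to the Green function $\Delta^{-1}$ of $\mathbb Z^d$. Let $G_1>0$ be the value of the latter between neighbors. For $d=3$, $G_1=0.08606\ldots$

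**Theorem 2.** *(i) On any sequence of connected regular graphs with $V\to\infty$ and $(1+R)\ell^2/m\to0$, the zero mode obeys the Gumbel law in (1).*

*(ii) On the torus, if $\ell^2/m\to\chi<\infty$, then*

$$P(Nt-\ell\le a)\to\exp\big(-e^{-(a-\chi G_1)}\big).$$

*(iii) On the torus, if $\ell^2/m\to\infty$, then $Nt-\ell\to+\infty$ in probability.*

By passing to subsequences, the Gumbel law in (1) holds on the torus if and only if $m\gg\ln^2N$. The shift in (ii) has the form suggested by the perturbative corrections reviewed in [8].

*Proof of (i) and (ii).* Set $\chi=0$ in case (i). Given $\omega$, the expected number of components on link $e$ with $N|z_i|^2>\ell+a$ is

$$p_e=m\Big(1-\frac{(\ell+a)\bar g}{mX_e}\Big)_+^{m-1}.\tag{10}$$

The probability of at least one lies between $p_e-p_e^2/2$ and $p_e$, by inclusion–exclusion and $(1-2u)_+\le(1-u)_+^2$.

By (9), $\ell h_e$ has bounded exponential moments of every order. A union bound gives $\max_e|h_e|\to0$ in probability. Also $\ell(\bar g-1)\to0$ in probability. Thus, uniformly in $e$,

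$$p_e=\frac{1+o_P(1)}{DV}\exp\big[-a-\chi/2+(\ell+a)(1-e^{-h_e})\big].$$

Since $1-e^{-h}\le h$, the moment bounds show that $\max p_e\to0$ in probability. They also allow the last term to be replaced by $\ell h_e$ in $\sum_ep_e$. Consequently

$$P(Nt-\ell\le a\mid\omega)=\exp(-e^{-a-\chi/2}S)+o_P(1),\qquad S=\frac1{DV}\sum_ee^{\ell h_e}.\tag{11}$$

In case (i), (9) gives $S\to1$ in probability, as required.

For (ii), write $\omega_e=\gamma_e/(Dm\bar\gamma_x)$. Here the $\gamma_e$ are independent Gamma$(m)$ variables, and $Dm\bar\gamma_x$ is their sum over ${\rm out}(x)$. Put

$$\eta_e=(\gamma_e-m)/\sqrt m,\qquad v_x=\sqrt m\,\ln(g_x/\bar\gamma_x).$$

Both have bounded exponential moments, and $X_e=e^{v_x/\sqrt m}(1+\eta_e/\sqrt m)$. Expanding the conservation law ${\rm div}\,X=0$ gives, in $L^2$ at each vertex,

$$\Delta(v-w)=O(m^{-1/2}),\qquad w=-G\,{\rm div}\,\eta.$$

The Fourier modes $|k|>\delta$ therefore contribute at most $C\delta^{-4}/m$ to $E(v_x-w_x)^2$.

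For the modes $|k|\le\delta$, apply (8) to $\sqrt m\ln g$, and note that $w$ has covariance $2G$. Each contributes at most $CV^{-1}\sum_{0<|k|\le\delta}|k|^{-2}\le C\delta^{d-2}$. The independent variables $\sqrt m\ln\bar\gamma_x$ have mean $o(1)$ and bounded variance, so they contribute $O(\delta^d)+o(1)$. Letting $\delta\to0$ proves $E(v_x-w_x)^2\to0$.

It follows that $\ell h_e=\sqrt\chi\,\zeta_e+o_P(1)$, where $\zeta_e=w_x+\eta_e$. A direct computation gives

$$E\zeta_e\zeta_{e'}=\delta_{ee'}+G_{xy'}+G_{x'y}\qquad\text{for }e=(x,y),\ e'=(x',y').$$

The variance tends to $1+2G_1$. The covariance tends to zero for most pairs, since $V^{-2}{\rm Tr}\,G^2\le CL^2R/V\to0$. Moreover, the $\zeta_e$ are linear in the independent $\eta_e$, and $\ln Ee^{i\xi\eta_e}=-\xi^2/2+O(|\xi|^3/\sqrt m)$. Most pairs are thus asymptotically independent Gaussians.

By uniform integrability, $ES\to e^{\chi(1+2G_1)/2}$ and ${\rm Var}\,S\to0$. Substitution in (11) proves (ii). ∎

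*Proof of (iii).* Constant $m$ is covered by Theorem 3 below, so by passing to subsequences assume $m\to\infty$. The idea is to exhibit a local fluctuation that creates a high peak more often than a random state does.

*The fluctuation.* Fix a link $e_0=(x_0,y_0)$ at the center of a cube $B$ of radius $k$. Let $G_B$ be the Green function that vanishes outside $B$. Then $\Delta G_B(\cdot,x)=\delta_x-H_x$, where $H_x$ is the exit distribution of simple random walk. Put $G_*=G_B(x_0,y_0)\ge D^{-2}$, and define $\tau>0$ by

$$\sigma:=\tau(1+G_*\tau)=(\ell+a)/m.$$

Then $m\tau^2\ge c\min(\ell^2/m,\ell)\to\infty$.

The difference estimate for harmonic functions [15] gives $\|H_{x_0}-H_{y_0}\|_1\le C/k$. Transport along paths of length at most $Ck$ outside $B$ gives a flow $r\ge0$ with divergence $\tau(H_{y_0}-H_{x_0})$ and $\|r\|_2^2\le C\tau^2/k$. Fix $k$ so large that this is at most $G_*\tau^2$. Define

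$$j_{xy}=\alpha_x\beta_y+\sigma1_{e_0}+r_{xy},\qquad \alpha=1+\tau G_B(\cdot,y_0),\quad\beta=1+\tau G_B(\cdot,x_0).$$

The first term has divergence $\beta\Delta\alpha-\alpha\Delta\beta$, so ${\rm div}\,j=0$. Also $j\ge1$, with equality outside a fixed cube. Writing $j_0=j_{e_0}$, one has $\sigma/j_0=\tau/(1+\tau+G_*\tau)$, which stays away from $1$.

The mean $\bar j_x$ over outgoing links satisfies

$$D\bar j_x=D\alpha_x\beta_x+\tau H_{x_0}(x)+\sum_{e\in{\rm out}(x)}r_e.$$

The last two terms vanish on $B$, and $\alpha=\beta=1$ off $B$. Use $\sum_{(x,y)}\ln(\beta_x/\beta_y)=0$ and $u-u^2/2\le\ln(1+u)\le u$ to obtain

$$\Phi:=\sum_{e=(x,y)}\ln\frac{\bar j_x}{j_e}\le\tau+\frac{\|r\|_2^2}2+\ln\Big(1-\frac\sigma{j_0}\Big)\le\sigma-\frac{G_*\tau^2}2+\ln\Big(1-\frac\sigma{j_0}\Big).\tag{12}$$

In particular $\Phi\le C\tau^2$.

*Its cost.* Let $\widetilde P$ be the Dirichlet law with parameters $mj_e$. Its entropy relative to $P$ is

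$$\mathcal H=\sum_eI(m,mj_e)-\sum_xI(Dm,Dm\bar j_x),\qquad I(u,u')=\int_u^{u'}(w-u)\Psi'(w)\,dw.$$

The bounds on $\Psi'$ give $\mathcal H\le m\Phi+\sum_e\ln j_e\le m\Phi+C\tau$.

Lemma 1 of [11] states that, for Dirichlet parameters of zero divergence on a finite strongly connected graph, $\check\omega$ is again a Dirichlet environment with the same link parameters. The variance argument above therefore gives $\widetilde{\rm Var}\,h_{e_0}\le C/m$.

Taking expectations in $\ln(g_x/g_y)=\ln(\check\omega_e/\omega_e)$ shows that $\widetilde E\ln g_x$ is $\Psi(Dm\bar j_x)$ minus its spatial average. Since $V=N^{1-o(1)}$, this gives $\widetilde Eh_{e_0}=\ln j_0+O(1/m)$. Hence, for any $M\to\infty$,

$$\widetilde P\big(h_{e_0}<\ln j_0-M/\sqrt m\big)\to0.\tag{13}$$

*Its frequency.* Let $M$ grow slowly. Since $\bar g=1+O_P(1/m)$, with high probability every link with $h_e\ge\ln j_0-M/\sqrt m$ has

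$$p_e\ge p_*:=m(1-\sigma/j_0)^me^{-CM\tau\sqrt m}.$$

Put $n_*=Ve^{-(1+\delta)\mathcal H}$. For a small fixed $\delta>0$, (12) gives

$$n_*p_*\ge c\exp\big[m\tau^2\big(G_*/2-C\delta-o(1)\big)\big]\to\infty.$$

Also $p_*\le me^{-c\min(\ell,m)}\to0$, so $n_*\to\infty$.

The density $\Lambda=d\widetilde P/dP$ depends only on a fixed cube, and $\widetilde E(\ln\Lambda)_+\le\mathcal H+1$. Replace $\Lambda$ by zero when it exceeds $e^{(1+\delta)(\mathcal H+1)}$. By Markov's inequality the result has $P$-mean at least $\delta/(1+\delta)$, and its variance is $o(V)$. Its average over a family of order $V$ disjoint translates is thus bounded below with high probability.

By (13), translates where $h_{e_0}<\ln j_0-M/\sqrt m$ contribute $o_P(1)$ to this average. Each other translate contributes at most $C/n_*$, so there are at least $cn_*$ of them. Given $\omega$, each of the corresponding links independently produces an intensity above $(\ell+a)/N$ with probability at least $p_*/2$. Therefore $P(Nt-\ell\le a)\to0$ for every $a$. ∎

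When the number of channels is fixed, the maximum changes its universality class. The cause is not localization.

**Theorem 3.** *On the torus with $d\ge3$, fix $m\ge1$ and put $\kappa=(4d-2)m$.*

*(i) The zero mode is extended. For any deterministic sets of cavities $\mathcal S_L$, the difference $\sum_{x\in\mathcal S_L}\pi_x-|\mathcal S_L|/V$ tends to zero in probability. For $1\le q<\kappa$, $N^{q-1}\sum_i|z_i|^{2q}$ converges in probability to a finite constant.*

*(ii) There is a constant $a_0=a_0(d,m)\in(0,\infty)$ such that, for $a>0$,*

$$P(N^{1-1/\kappa}t\le a)\to\exp\big[-(a_0/a)^\kappa\big].$$

For $d=3$ and $m=1$, the inverse participation ratio is thus of order $1/N$, while the maximum is of order $N^{-9/10}$.

The proof uses three lemmas. The first adapts the flow argument of [12].

**Lemma 1.** *Let $\mathcal S\subset\mathbb Z^d$ be finite, and let $n_{\mathcal S}$ be twice the number of axis-parallel lines meeting it. For $0<p<mn_{\mathcal S}$, both $E\min_{\mathcal S}g_x^p$ and $E\min_{\mathcal S}g_x^{-p}$ stay bounded as $L\to\infty$.*

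*Proof.* On each such line, take the two outward half-lines from the extreme points of $\mathcal S$. They use distinct links. Send a flow $p/n_{\mathcal S}$ along each, and deposit it evenly on the next $k$ vertices.

The total deposit $\mu$ has $\|\mu\|_1=p$ and $\|\mu\|_2\le p/\sqrt k$. Add the flow $\theta^\rho$ with $\rho=\mu-p/V$. Its squared norm is at most $p^2R$. Its entries are at most $\sqrt R\|\mu\|_2$, because $\|G_{x\cdot}-G_{y\cdot}\|_2^2=R/d$ for neighbors $x,y$.

For large fixed $k$, the total flow has bounded norm and takes values in $[0,(1-\delta)m]$ for some $\delta>0$. By (6), $e^{\pm(\check A-A)}$ is the product of $g^{\pm p/n_{\mathcal S}}$ over the starting points. Apply Hölder's inequality, with an exponent close to $1$ on the factor having negative coefficients, and then (7). ∎

A single vertex has $n_{\mathcal S}=2d$, and a connected triple has $n_{\mathcal S}=6d-4$.

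High peaks come from pairs of cavities that reflect almost everything into each other. For a bond $b=\{x,y\}$, let $\epsilon_b=2-\omega_{xy}-\omega_{yx}$ be the total weight of its $4d-2$ exit links. Let $\hat\omega_e=\omega_e/\epsilon_b$ be their proportions. On $\epsilon_b\le1/2$, the Dirichlet density gives the joint law

$$c_0\,\epsilon^{\kappa-1}e^{O(\epsilon)}\,d\epsilon\times{\rm Dirichlet}(m,\dots,m)(d\hat\omega).\tag{14}$$

**Lemma 2.** *There are positive functions $g^*_v$, depending only on $\hat\omega$ and the environment at vertices outside $b$, such that for $\epsilon=\epsilon_b\le1/2$,*

$$g_v=e^{O(\epsilon)}\epsilon^{2/V}g_v^*\quad(v\notin b),\qquad\epsilon g_v=e^{O(\epsilon)}\epsilon^{2/V}g_v^*\quad(v\in b).$$

*The implied constants are absolute.*

*Proof.* By the Markov chain tree theorem, $\pi_v$ is proportional to the total $\omega$-weight $T_v$ of spanning trees directed toward $v$. Let $T_v^*$ be the same sum after contracting $b$ to one vertex with exit weights $\hat\omega$.

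Suppose $v\notin b$. Trees that use an internal link of $b$ correspond bijectively to contracted trees. They contribute between $(1-\epsilon)\epsilon T^*_v$ and $\epsilon T^*_v$.

In any other tree, one endpoint of $b$ reaches $v$ without visiting the other. Deleting the exit link of that other endpoint yields a contracted tree. Summing over the deleted link bounds these contributions by $\epsilon^2T_v^*$. Thus $T_v=e^{O(\epsilon)}\epsilon T_v^*$.

For $v\in b$, deleting the outgoing link of the other endpoint gives $(1-\epsilon)T_v^*\le T_v\le T_v^*$. Dividing by the geometric mean proves the lemma. ∎

Fix $p$ with $\kappa<p<(6d-4)m$. Lemmas 1 and 2 imply

$$E\big[g_x^p;\ \epsilon_b\ge\tfrac14\text{ for all }b\ni x\big]\le C,\tag{15}$$

$$E\big[(\epsilon_bg_x)^p\mid\epsilon_b\big]\le C\qquad\text{for }x\in b,\ \epsilon_b\le\tfrac12.\tag{16}$$

To see (15), choose $y$ with $\omega_{xy}\ge1/D$. Some exit link of $\{x,y\}$, ending at $v$ say, has weight at least $1/(16d)$. Stationarity gives $g_y,g_v\ge cg_x$. Lemma 1 then applies to each of the finitely many possible triples.

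For (16), Lemma 2 bounds $\epsilon_bg_x$ by a constant times the value of $g_x$ after $\epsilon_b$ is reset to any number in $[1/4,1/2)$. The reset environment belongs to the event in (15). By (14), the conditional laws of the other variables at the two values of $\epsilon_b$ are comparable, and (16) follows.

Together, (14)–(16) also bound $Eg_x^q$ for $0<q<\kappa$. This recovers Sabot's moment estimate [12], from which he constructed an invariant density on $\mathbb Z^d$ as a weak limit. Extreme values require a strong form of that convergence, which (8) supplies.

**Lemma 3.** *There is a positive integrable function $f$ of the Dirichlet environment on $\mathbb Z^d$ such that*

$$E|g_0-\varphi(\omega)|\to E|f-\varphi|$$

*for every bounded continuous $\varphi$ depending on finitely many $\omega_e$.*

*Proof.* By Lemma 1, the periodic extensions of $(\omega,\ln g)$ are tight and $g_0$ is uniformly integrable. Any subsequential limit is translation invariant and satisfies $g_x=\sum_yg_y\omega_{yx}$. By (8), the average of its $\ln g$ over a cube of side $k$ has second moment $O(k^{2-d})$.

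Couple two limits $g,g'$ so that they are conditionally independent given $\omega$, and put $g''=\min(g,g')$. Then $g_x''\ge\sum_yg_y''\omega_{yx}$. Translation invariance makes the expectations of the two sides equal, so equality holds almost surely.

Hence $g-g''$ is a nonnegative solution of the stationarity equation. Since all $\omega_e>0$, it vanishes everywhere or nowhere. In either case $\ln g-\ln g'$ does not change sign. So $E|\ln g_0-\ln g_0'|$ equals the expected absolute value of its cube average, which tends to zero as $k\to\infty$.

Thus $g=g'$. The limit is therefore unique, and by conditional independence its $g_0$ is a function $f(\omega)$. Convergence in law and uniform integrability finish the proof. ∎

*Proof of Theorem 3.* The functions $\varphi$ are dense in $L^1$, and their translates have finite-range dependence. After truncation, Lemma 3 therefore gives a law of large numbers for every uniformly integrable continuous function of $(g_x,u_x)$, also with bounded deterministic weights. In particular $\bar g\to Ef$ in probability. With the moment bound for $q<\kappa$, this proves (i).

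For (ii), let $Z_b$ be $V\bar g$ times the largest intensity on the two links of $b$. Put $T=V^{1/\kappa}$, fix $K>0$, and call $b$ *deep* if $\epsilon_b\le K/T$.

Suppose a bond that is not deep has $Z_b>aT$. Then $g_x\omega_e>aT$ for one of its links $e=(x,y)$. By (14)–(16), the probability that this occurs at some $x$ belonging to no deep bond is at most

$$CV\Big[(aT)^{-p}+\int_{K/T}^{1/4}(aT\epsilon)^{-p}\epsilon^{\kappa-1}d\epsilon\Big]\le o(1)+Ca^{-p}K^{\kappa-p}.\tag{17}$$

If instead $x$ belongs to a deep bond $b'$, then $\omega_e\le\epsilon_{b'}$. By (16), this case has probability at most $CK^\kappa(aT)^{-p}\to0$.

Now condition on the depth of bonds $b_1,\dots,b_k$ whose mutual distances tend to infinity. By (14), up to an error $o(1)$ in total variation, the numbers $T\epsilon_{b_i}$ are independent of each other and of all remaining variables. Their density is proportional to $u^{\kappa-1}$ on $[0,K]$.

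Replace each $\epsilon_{b_i}$ by an independent uniform $\epsilon_i'\in[\delta/2,\delta]$, keeping everything else. For fixed $k$ and $\delta$, the new law has bounded density with respect to $P$. Lemma 3 therefore approximates each $\epsilon_i'Z'_{b_i}$ by a function of the variables near $b_i$. These $k$ quantities converge in law to independent copies of a positive variable $\Xi_\delta$, whose law does not depend on $k$. They are also independent of the original $\epsilon_{b_i}$.

Applying Lemma 2 once at each bond gives

$$\epsilon_{b_i}Z_{b_i}=e^{O(k\delta)+o_P(1)}\,\epsilon_i'Z_{b_i}'.$$

The case $k=1$ shows that the laws of $\ln\Xi_\delta$ are Cauchy in the Lévy metric as $\delta\to0$. Call their limit $\ln\Xi$. For general $k$, the variables $\epsilon_{b_i}Z_{b_i}$ then converge to independent copies of $\Xi$, independent of the $T\epsilon_{b_i}$. By (16) and Fatou's lemma, $0<E\Xi^\kappa<\infty$.

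There are $dV$ bonds, each deep with probability $(1+o(1))c_0K^\kappa/(\kappa V)$. For large $L$, deep bonds cannot share a vertex, and disjoint bonds are deep independently. Tuples containing a nearby pair therefore contribute negligibly to factorial moments. So the factorial moments of the number of deep bonds with $Z_b>aT$ converge to those of a Poisson variable of mean

$$dc_0\int_0^Ku^{\kappa-1}P(\Xi>au)\,du.$$

Letting $K\to\infty$ and using (17) gives

$$P\big(\max_bZ_b\le aT\big)\to\exp\big(-dc_0\kappa^{-1}E\Xi^\kappa\,a^{-\kappa}\big).$$

Since $\max_bZ_b=V\bar g\,t$, $\bar g\to Ef$ and $N=2dmV$, this proves (ii). ∎

The minimum is far less sensitive to spatial structure than the maximum.

**Theorem 4.** *On connected regular graphs with $V\to\infty$ and $(1+R)/m\to0$, the zero mode satisfies $P(N^2s>a)\to e^{-a}$ for $a>0$. On the torus with $d\ge3$ and fixed $m\ge2$, it satisfies $P(N^2s>a)\to e^{-a/a_1}$ for a constant $a_1=a_1(d,m)\in(0,\infty)$.*

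*Proof.* Equation (5) reads

$$P(N^2s>a)=E\prod_e\Big(1-\frac{a\bar g}{NX_e}\Big)_+^{m-1}.$$

In both cases $EX_e^{-q}$ is bounded for some $q>1$. In the first case this follows from (9). In the second it follows from Hölder's inequality: $\omega_e^{-1}$ has all moments below $m\ge2$, and by Lemma 1, $g_x^{-1}$ has all moments below $2dm\ge12$.

Hence $\max_e(NX_e)^{-1}\to0$ in probability, and the product equals

$$\exp\Big[-a\Big(1-\frac1m\Big)\frac{\bar g}{DV}\sum_eX_e^{-1}\Big]+o_P(1).$$

In the first case the coefficient of $-a$ tends to $1$ by (9). In the second it tends to a positive finite constant, by the law of large numbers used for Theorem 3. ∎

In summary, the zero mode of a Haar orthogonal network consists of independent random states, weighted by the stationary distribution of the Markov chain that they themselves define. On tori of dimension at least three, its maximum obeys the random-state Gumbel law exactly when $m\gg\ln^2N$. At fixed $m$ the state remains extended, but rare pairs of cavities produce a Fréchet law. Whether eigenstates at other quasienergies behave in the same way is left open.
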